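\documentclass[11pt]{scrartcl}
\usepackage{amsfonts,amssymb,amsthm,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{An exponential gain from randomization in preconditioned solvers for
fractional elliptic equations at fixed accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many products with the stiffness and mass matrices are needed to
solve a discrete spectral fractional equation when spectrally equivalent
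preconditioners for both matrices are completely known. Accuracy is measured by
the relative error in the energy norm, and $\kappa$ denotes the condition
number. For every fixed, sufficiently small tolerance, the worst-case number of
products has exact order $\log\kappa$ for deterministic algorithms. For
randomized algorithms it lies between two positive powers of $\log\log\kappa$.

The upper bound comes from a scheme that evaluates any positive combination of
$n$ shifted solves, at fixed tolerance, with polylogarithmically many products
in $n$. Solving the $n$ systems themselves can require order $n$ products. Under
an additional regularity assumption of any positive order, we give a
deterministic scheme that reaches tolerance $\eps$ with $O(\log^3(1/\eps))$
products, independently of $\kappa$.
\end{abstract}

\section{Introduction}
Let $\Omega$ be a bounded polygonal or polyhedral domain and $s\in(0,1)$. A
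finite element discretization of a symmetric second-order elliptic operator on
$\Omega$ yields a stiffness matrix $A$ and a mass matrix $M$, both symmetric
positive definite of size $N$. For a load vector $b$, the discrete solution of
the equation with the $s$-th spectral power of the operator is given by the
\emph{Balakrishnan formula} \cite{BP},
\begin{equation}\label{eq:bal}
u=Sb,\qquad S:=(M^{-1}A)^{-s}M^{-1}
=\frac{\sin(s\pi)}{\pi}\int_0^\infty\alpha^{-s}(A+\alpha M)^{-1}\,d\alpha .
\end{equation}
We want to compute a vector $x$ with
\begin{equation}\label{eq:goal}
\norm{x-u}_{S^{-1}}\le\eps\norm{u}_{S^{-1}},\qquad
\norm{v}_{S^{-1}}^2:=v^TS^{-1}v .
\end{equation}
This is the energy norm of the problem, the discrete counterpart of the
$\mathbb H^s(\Omega)$-norm. No smoothness of the right-hand side is assumed.

For $s=1$, conjugate gradients with a spectrally equivalent preconditioner reach
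\eqref{eq:goal} with a number of products that does not depend on the condition
number $\kappa$ of $M^{-1}A$. Such preconditioners also exist for $s<1$
\cite{BPV}. The difficulty is that a residual requires the application of
$S^{-1}$, which is again a fractional power.

The usual approach is to replace the integral in \eqref{eq:bal} by a sum and to
solve one shifted system for each term. This covers sinc quadrature
\cite{BP,BLP}, contour integration \cite{HHT} and, as shown in \cite{Hof},
methods based on the extension problem. At fixed relative accuracy these rules
use at least order $\log\kappa$ shifts. Without preconditioning, all systems can
share one Krylov space \cite{FM}, but a general preconditioner destroys this
property. Dohr, Kahle, Rogovs and Swierczynski \cite[Section~4]{DKRS} meet this
conflict in fractional optimal control. They use one Krylov space for the large
shifts and solve the remaining systems one at a time with a multigrid
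preconditioner. Other ways of sharing work are studied in \cite{SSX,BKLSS,RH},
and \cite{SSX} contains a negative result for one class of recycling methods.
For a single positive definite system, randomization saves at most a constant
factor in the worst case \cite{DEM}. We are not aware of a corresponding
analysis of \eqref{eq:bal} in the presence of a preconditioner.

This article starts from the observation that the application in \cite{DKRS}
needs only a weighted sum of the shifted solutions. We show that the sum can be
exponentially cheaper than its terms. Assume that spectrally equivalent
preconditioners for $A$ and $M$ are completely known, and that $A$ and $M$ are
accessible only through products with vectors. Let $m_{\rm det}$ and
$m_{\rm ran}$ be the worst-case numbers of products needed by deterministic and
by randomized algorithms. For every fixed, sufficiently small $\eps$ we prove
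that, as $\kappa\to\infty$,
\[
c\log\kappa\le m_{\rm det}\le C\log\kappa,\qquad
c\log\log\kappa\le m_{\rm ran}\le(\log\log\kappa)^{C},
\]
where $C$ depends on $\eps$. Thus randomization gives an exponential gain, and
yet spectral equivalence alone never gives a bound independent of $\kappa$. The
randomized scheme applies to every positive combination of shifted solves. In
contrast, solving the individual systems can take order $\log\kappa$ products
even with randomization.

The situation changes if the matrices have some elliptic regularity with respect
to the preconditioner, of any order $\delta>0$. Distant quadrature nodes can
then be merged into one linear system, and $O(\delta^{-1}\log^3(1/\eps))$
products suffice for a deterministic algorithm, whatever the value of $\kappa$.
For the Laplacian on uniformly refined meshes this gives \eqref{eq:goal} in
$O(N\log^3(1/\eps))$ operations.

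These results are asymptotic in $\kappa$, and the constants of the randomized
scheme are large. We claim no gain when $\eps$ is a power of the mesh size. The
lower bounds concern the class of all spectrally equivalent matrices, and do not
apply to algorithms that exploit the sparsity or the entries of $A$. The exact
power of $\log\log\kappa$ in $m_{\rm ran}$ remains open.

Section~\ref{sec:problem} fixes the model and states the main theorem. The two
schemes and their error estimates are given in Section~\ref{sec:upper}, and the
lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:fem} derives operation
counts for finite elements.

\section{The preconditioned problem}\label{sec:problem}
We write $|\cdot|$ for the Euclidean norm, $\norm{\cdot}$ for the spectral norm
and $\norm{\cdot}_F$ for the Frobenius norm. Inequalities between symmetric
matrices refer to their quadratic forms. We fix $s,\rho\in(0,1)$. Unless stated
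otherwise, the positive constants $c$ and $C$ depend only on $s$ and $\rho$. We
always take $0<\eps\le1/3$ and set $L:=\log(1/\eps)$.

\begin{assumption}\label{ass:equiv}
A positive diagonal matrix $P$ with condition number at most $\kappa$ is given,
and
\[
(1-\rho)P\le A\le(1+\rho)P,\qquad(1-\rho)I\le M\le(1+\rho)I .
\]
\end{assumption}

Any two known positive definite preconditioners for $A$ and $M$ can be brought
to the form $(P,I)$ by a change of basis. This affects neither the number of
products nor \eqref{eq:goal}. The condition numbers of $P$ and $M^{-1}A$ agree
up to a factor depending on $\rho$.

An algorithm receives $P$ and $b\neq0$. It may multiply at most $m$ adaptively
chosen real vectors by $A$ or $M$, and all other measurable operations are free.
We denote by $m_{\rm det}(\eps,\kappa)$ the least $m$ for which a deterministic
algorithm achieves \eqref{eq:goal} for all data satisfying
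Assumption~\ref{ass:equiv}, in every dimension. The number
$m_{\rm ran}(\eps,\kappa)$ is defined in the same way for randomized algorithms
that succeed with probability at least $2/3$ on each input.

\begin{theorem}[deterministic and randomized complexity]\label{thm:main}
There is $\eps_0=\eps_0(s,\rho)>0$ such that, for all $\eps\le\eps_0$ and
$\kappa\ge\ee^3$,
\begin{gather}
c\log\kappa\le m_{\rm det}(\eps,\kappa)\le CL^2\log(\kappa/\eps),
\label{eq:det}\\
c\big(\log\log\kappa+\min\{\eps^{-2},\log\kappa\}\big)
\le m_{\rm ran}(\eps,\kappa)\le\big(\log\log(\kappa/\eps)\big)^{CL}.
\label{eq:ran}
\end{gather}
The lower bounds hold even if $M=I$.
\end{theorem}

The theorem follows from Corollary~\ref{cor:upper} and
Theorems~\ref{thm:lowdet} and~\ref{thm:lowran}. All proofs use a common normal
form. Set
\[
X:=I-P^{-1/2}AP^{-1/2},\qquad Y:=I-M,\qquad
B:=\begin{pmatrix}X&0\\0&Y\end{pmatrix},
\]
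so that $\norm B\le\rho$. A product with $X$ is equivalent to a product with
$A$. For $\alpha\ge0$ let
\[
D_\alpha:=\begin{pmatrix}P^{1/2}\\ \alpha^{1/2}I\end{pmatrix}(P+\alpha I)^{-1/2},
\qquad K_\alpha:=D_\alpha^TBD_\alpha .
\]
Then $D_\alpha^TD_\alpha=I$ and $\norm{K_\alpha}\le\rho$. For a positive measure
$\nu$ on $[0,\infty)$ with $0<\int(1+\alpha)^{-1}d\nu<\infty$ we define
\[
S_\nu:=\int(A+\alpha M)^{-1}d\nu,\qquad
S_0:=\int(P+\alpha I)^{-1}d\nu,\qquad
\Gamma_\alpha:=S_0^{-1/2}(P+\alpha I)^{-1/2}.
\]
The \emph{relative error} of an approximation $x$ of $S_\nu b$ is
$\norm{x-S_\nu b}_{S_\nu^{-1}}/\norm{S_\nu b}_{S_\nu^{-1}}$.

\begin{lemma}[normal form]\label{lem:normal}
The matrix $G:=S_0^{-1/2}S_\nu S_0^{-1/2}$ satisfies
\[
G=\int\Gamma_\alpha(I-K_\alpha)^{-1}\Gamma_\alpha\,d\nu,\qquad
\int\Gamma_\alpha^2\,d\nu=I .
\]
With $f:=S_0^{1/2}b$, the relative error of $x=S_0^{1/2}y$ lies between
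$(1-\rho)|y-Gf|/|f|$ and $(1+\rho)|y-Gf|/|f|$.
\end{lemma}
\begin{proof}
The formula follows from
$A+\alpha M=(P+\alpha I)^{1/2}(I-K_\alpha)(P+\alpha I)^{1/2}$. It implies
$(1+\rho)^{-1}I\le G\le(1-\rho)^{-1}I$. The square of the relative error equals
$(y-Gf)^TG^{-1}(y-Gf)/f^TGf$.
\end{proof}

For the measure in \eqref{eq:bal} we have $S_0=P^{-s}$. With $Z:=\log P$, the
substitution $\alpha=\ee^t$ gives
\begin{equation}\label{eq:G}
G=\int_\R g(Z-t)(I-K_{\ee^t})^{-1}g(Z-t)\,dt,\qquad
g(z):=\Big(\frac{\sin(s\pi)}{\pi}\frac{\ee^{sz}}{1+\ee^z}\Big)^{1/2}.
\end{equation}
Here $\int g^2=1$ and $g(z)\le\ee^{-\mu|z|}$ with $\mu:=\min\{s,1-s\}/2$. We
will often use the Cauchy--Schwarz inequality in the form
\begin{equation}\label{eq:CS}
\Big\lVert\sum_lF_lH_lF_l'\Big\rVert\le
\Big\lVert\sum_lF_l^2\Big\rVert^{1/2}\sup_l\norm{H_l}\,
\Big\lVert\sum_lF_l'^2\Big\rVert^{1/2}
\end{equation}
for real diagonal matrices $F_l$, $F_l'$, and likewise for integrals.

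\section{A priori error estimates}\label{sec:upper}
We first record the accuracy of the quadrature. We then analyse a randomized
scheme, which needs only Assumption~\ref{ass:equiv}, and a deterministic scheme
for regular problems.

\subsection{The sinc quadrature}
The rule of \cite{BP,BLP} with step $\tau$ is the measure $\nu$ with nodes
$\alpha_l=\ee^{\tau l}$ and weights $\pi^{-1}\sin(s\pi)\,\tau\alpha_l^{1-s}$,
$l\in\mathbb Z$. We need its standard error estimate in relative form.

\begin{lemma}\label{lem:sinc}
For $0<\eta\le1/3$ there is $\tau\le1$ with $1/\tau\le C\log(1/\eta)$ such that
\[
(1-\eta)S\le S_\nu\le(1+\eta)S .
\]
This holds for the infinite rule and for its restriction to a set of
$n\le C\log(1/\eta)\log(\kappa/\eta)$ nodes that can be determined from $P$.
\end{lemma}
\begin{proof}
Diagonalize $A$ and $M$ simultaneously. At an eigenvalue $\lambda$ of $M^{-1}A$,
the ratio of $S_\nu$ and $S$ is $\tau\sum_lg(\log\lambda-\tau l)^2$. Since
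$\int g(z)^2\ee^{\mathrm i\omega z}dz=\sin(\pi s)/\sin(\pi(s+\mathrm i\omega))$,
Poisson summation shows that the infinite sum differs from $1$ by at most
$C\ee^{-2\pi^2/\tau}$. All numbers $\log\lambda$ lie in a known interval of
length $\log\kappa+C$. The nodes for which $\tau l$ has distance more than
$C\log(1/\eta)$ from this interval contribute at most $\eta/2$.
\end{proof}

\subsection{A randomized scheme}
Let $0\le\alpha_1\le\dots\le\alpha_n$ be arbitrary shifts with weights $w_l>0$.
We write $D_l$, $K_l$ for $D_{\alpha_l}$, $K_{\alpha_l}$ and set
$\Gamma_l:=w_l^{1/2}\Gamma_{\alpha_l}$. By Lemma~\ref{lem:normal} we have to
approximate
\begin{equation}\label{eq:neumann}
Gf=f+\sum_{j\ge1}\sum_{l=1}^n\Gamma_lD_l^TB(Q_lB)^{j-1}D_l\Gamma_lf,
\qquad Q_l:=D_lD_l^T .
\end{equation}
Only two properties of the known factors will be used. The $\Gamma_l$ are real
and diagonal with $\sum_l\Gamma_l^2=I$, and
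\begin{equation}\label{eq:monotone}
D_l=\begin{pmatrix}\cos\Phi_l\\ \sin\Phi_l\end{pmatrix}
\quad\text{with diagonal matrices }0\le\Phi_1\le\dots\le\Phi_n\le\tfrac\pi2I .
\end{equation}

The matrices $Q_l$ prevent the systems from sharing their products with $B$. We
therefore expand them in a Fourier series in the index $l$. Each Fourier mode
depends on $l$ only through a scalar, and this scalar commutes with $B$. For
$\zeta:=\ee^{2\pi\mathrm i/n}$ and integers $-n/2<\omega\le n/2$, set
\[
\widehat Q_\omega:=\frac1n\sum_{l=1}^n\zeta^{-\omega l}Q_l,\qquad
\Lambda:=3+2\log n .
\]
Let $(p_\omega)$ be the probability distribution proportional to
$1/\max\{1,|\omega|\}$.

\begin{lemma}\label{lem:fourier}
There holds $\norm{\widehat Q_\omega}\le\Lambda p_\omega$.
\end{lemma}
\begin{proof}
After a permutation of the coordinates, $Q_l$ is block diagonal. Each block is
the orthogonal projection of $\R^2$ onto a line. By \eqref{eq:monotone} this
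line turns monotonically through an angle of at most $\pi/2$. With $Q_0:=Q_n$,
the norms of the increments of any one block therefore sum to at most
$\pi/2+1<4$. We have
\[
(1-\zeta^{-\omega})\widehat Q_\omega
=\frac1n\sum_{l=1}^n\zeta^{-\omega l}(Q_l-Q_{l-1}),\qquad
|1-\zeta^{-\omega}|\ge\frac{4|\omega|}n .
\]
Together with $\norm{\widehat Q_0}\le1$ this gives
$\norm{\widehat Q_\omega}\le1/\max\{1,|\omega|\}$. These bounds sum to at most
$\Lambda$.
\end{proof}

The logarithm is the one known from triangular truncation \cite{KP}. The outer
factors in \eqref{eq:neumann} are decoupled by random signs, as in the
stochastic estimation of a diagonal \cite{BKS}. For $k\ge1$, \emph{one sample}
is computed as follows.
\begin{enumerate}
\item Draw uniform signs $\xi_1,\dots,\xi_n$ and frequencies
$\omega_1,\dots,\omega_{k-1}$ with law $(p_\omega)$, all independent.
\item Compute
\[
z_1:=B\Big(\sum_l\xi_lD_l\Gamma_l\Big)f,\qquad
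z_{j+1}:=p_{\omega_j}^{-1}B\widehat Q_{\omega_j}z_j\quad(1\le j<k).
\]
\item Return $f+\operatorname{Re}(y_1+\dots+y_k)$, where
\[
y_j:=\Big(\sum_l\xi_l\,\zeta^{(\omega_1+\dots+\omega_{j-1})l}\,
\Gamma_lD_l^T\Big)z_j .
\]
\end{enumerate}
A sample takes $k$ complex products with $B$, hence at most $4k$ real products
with $A$ or $M$. All other matrices consist of diagonal blocks.

\begin{lemma}\label{lem:moments}
For $1\le j\le k$ there holds
\[
\E y_j=\sum_l\Gamma_lK_l^j\Gamma_lf,\qquad
\E|y_j|^2\le3\Lambda^{2j-2}|f|^2 .
\]
\end{lemma}
\begin{proof}
Fix the frequencies and let
$H:=B(p_{\omega_{j-1}}^{-1}\widehat Q_{\omega_{j-1}})B\cdots
(p_{\omega_1}^{-1}\widehat Q_{\omega_1})B$. Lemma~\ref{lem:fourier} gives
$\norm H\le\Lambda^{j-1}$. We have
\[
y_j=\sum_{l,l'}\xi_l\xi_{l'}v_{ll'},\qquad
v_{ll'}:=\zeta^{(\omega_1+\dots+\omega_{j-1})l}\,
\Gamma_lD_l^THD_{l'}\Gamma_{l'}f .
\]
The mean over the signs is $\sum_lv_{ll}$. The frequencies are independent, and
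Fourier inversion gives
$\E[\zeta^{\omega l}p_\omega^{-1}\widehat Q_\omega]=Q_l$. This proves the first
claim.

The mean of $|y_j|^2$ over the signs is
\[
\Big|\sum_lv_{ll}\Big|^2+\sum_{l<l'}|v_{ll'}+v_{l'l}|^2
\le\Big|\sum_lv_{ll}\Big|^2+2\sum_{l,l'}|v_{ll'}|^2 .
\]
By \eqref{eq:CS} the first term is at most $\norm H^2|f|^2$. Since
$\Gamma_lD_l^T=D_l^T\operatorname{diag}(\Gamma_l,\Gamma_l)$, we have
$\sum_l|\Gamma_lD_l^Tz|^2\le|z|^2$ for every $z$. Hence
$\sum_{l,l'}|v_{ll'}|^2\le\norm H^2\sum_{l'}|\Gamma_{l'}f|^2=\norm H^2|f|^2$.
\end{proof}

\begin{theorem}[sums of shifted solves]\label{thm:sum}
Let Assumption~\ref{ass:equiv} hold, and let $k\ge1$ satisfy
$\rho^{k+1}\le(1-\rho)\eps/4$. For any shifts $\alpha_l\ge0$ and weights
$w_l>0$, the vector
\[
\sum_{l=1}^nw_l(A+\alpha_lM)^{-1}b
\]
can be computed with relative error at most $\eps$, with probability at least
$2/3$, from at most
\[
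1400\,k\,\eps^{-2}(3+2\log n)^{2k-2}
\]
products. The bound does not depend on $\kappa$, $N$, the shifts or the weights.
\end{theorem}
\begin{proof}
Let $y$ be the average of $\lceil336\,\eps^{-2}\Lambda^{2k-2}\rceil$ independent
samples. Lemma~\ref{lem:moments} and \eqref{eq:CS} give
\[
|\E y-Gf|\le\frac{\rho^{k+1}}{1-\rho}|f|\le\frac\eps4|f| .
\]
Since $\Lambda\ge3$, the variance of one sample is at most
$3\big(\sum_{j\le k}\Lambda^{j-1}\big)^2|f|^2\le7\Lambda^{2k-2}|f|^2$. By
Chebyshev's inequality, $|y-\E y|\le\eps|f|/4$ with probability at least $2/3$.
In that case $x=S_0^{1/2}y$ has relative error at most $\eps$ by
Lemma~\ref{lem:normal}.
\end{proof}

\begin{corollary}\label{cor:upper}
The upper bounds in \eqref{eq:det} and \eqref{eq:ran} hold.
\end{corollary}
\begin{proof}
Take the finite rule of Lemma~\ref{lem:sinc} with $\eta=\eps/3$. If $x$
approximates $S_\nu b$ with relative error $\eta$, then
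$\norm{x-u}_{S^{-1}}\le((1+\eta)\eta+\eta)\norm u_{S^{-1}}$, so \eqref{eq:goal}
holds. Evaluating the first $k\le CL$ terms of \eqref{eq:neumann} separately for
each $l$ takes $2kn$ products, which gives \eqref{eq:det}. For \eqref{eq:ran} we
apply Theorem~\ref{thm:sum} with $k\le CL$ and
$\Lambda\le C\log\log(\kappa/\eps)$. If $\eps_0$ is small, then
$\log\log(\kappa/\eps)\ge2$, and the remaining factors can be absorbed into the
exponent.
\end{proof}

\begin{remark}
The scheme also applies when $n$ is as large as the dimension. Take $n=N$,
$Y=0$ and $\Gamma_l=e_le_l^T$, and let $\cos\Phi_l$ be the projection onto the
coordinates $l,\dots,N$. Then $G$ is diagonal. Its entries are the reciprocal
pivots of Gaussian elimination on $I-X$, started from the last row. With
$f=(1,\dots,1)^T$ we obtain all $N$ of them, up to a fixed root mean square
error, from $(\log N)^{O(1)}$ products.
\end{remark}

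\subsection{A deterministic scheme for regular problems}
The following condition is a discrete counterpart of the elliptic regularity
assumed in \cite{BP}. It is verified for the Laplacian in Section~\ref{sec:fem}.

\begin{assumption}\label{ass:reg}
Numbers $\delta\in(0,1]$ and $R\ge1$ are given such that
$\norm{P^\delta XP^{-\delta}}\le R$ and $\norm{P^\delta YP^{-\delta}}\le R$.
\end{assumption}

We use the infinite sinc rule, with $\alpha_l=\ee^{\tau l}$ and
$\Gamma_l:=\tau^{1/2}g(Z-\tau l)$, and merge all nodes that are congruent modulo
an integer $q$. Let $T:=q\tau$, and let $\Pi_l$ be the spectral projection of
$Z$ for the interval $[\tau l-T/2,\tau l+T/2)$. Within each residue class these
projections sum to $I$. For $a=1,\dots,q$ we set
\[
\widetilde\Gamma_a:=\sum_{l\equiv a}\Gamma_l\Pi_l,\qquad
\widetilde D_a:=\sum_{l\equiv a}D_l\Pi_l,\qquad
\widetilde K_a:=\widetilde D_a^TB\widetilde D_a .
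\]
The matrix $G$ in \eqref{eq:G} is approximated by
\begin{equation}\label{eq:folded}
\widetilde G:=\sum_{a=1}^q
\widetilde\Gamma_a(I-\widetilde K_a)^{-1}\widetilde\Gamma_a .
\end{equation}
Again $\widetilde D_a^T\widetilde D_a=I$, so \eqref{eq:folded} involves $q$
well-conditioned systems. The construction resembles the probing of banded
matrices \cite{CPR}, and its analysis uses exponential weights as in \cite{CT}.

\begin{theorem}[independence of the condition number]\label{thm:reg}
Under Assumptions~\ref{ass:equiv} and~\ref{ass:reg}, a deterministic algorithm
achieves \eqref{eq:goal} with at most $C\delta^{-1}L^3$ products, where $C$
depends only on $s$, $\rho$ and $R$.
\end{theorem}
\begin{proof}
In this proof the constants may also depend on $R$. By symmetry and the three
lines theorem, $\norm{P^zXP^{-z}}\le\rho^{1-|z|/\delta}R^{|z|/\delta}$ for real
$|z|\le\delta$, and the same holds for $Y$. Choose $\beta=c\delta\le\mu/2$ such
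that this bound is at most $(1+\rho)/2$ for $z=\pm\beta$. Let $K$ be any of the
matrices $K_l$, $\widetilde K_a$. Then
$\norm{P^{\pm\beta}(I-K)^{-1}P^{\mp\beta}}\le2/(1-\rho)$. The weight
$\Psi_l:=\ee^{\beta|Z-\tau l|}$ is the entrywise maximum of the two diagonal
matrices $\ee^{\pm\beta(Z-\tau l)}$. Consequently
\begin{equation}\label{eq:weights}
\norm{\Psi_l(I-K)^{-1}\Psi_l^{-1}}\le C,\qquad
\Big\lVert\sum_l\Gamma_l^2\Psi_l^2\Big\rVert\le C ,
\end{equation}
where the second bound follows from $\beta\le\mu/2$ and $\tau\le1$.

Write $R_l:=(I-K_l)^{-1}$ and $\widetilde R_a:=(I-\widetilde K_a)^{-1}$. By
Lemma~\ref{lem:sinc}, $\norm{G-\sum_l\Gamma_lR_l\Gamma_l}\le C\eta$. Moreover,
\eqref{eq:weights} gives $\norm{\sum_l\Gamma_l^2(I-\Pi_l)}\le C\ee^{-\beta T}$.
Hence, by \eqref{eq:CS}, the matrix $G':=\sum_l\Gamma_l\Pi_lR_l\Pi_l\Gamma_l$
satisfies
\[
\norm{G-G'}\le C(\eta+\ee^{-\beta T/2}).
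\]

Next we write $G'-\widetilde G=\sum_aF_aH_aF_a$ with
$F_a:=\sum_{l\equiv a}\Gamma_l\Psi_l\Pi_l$. For $l\equiv a$ and $l'=l+jq$ with
$j\ne0$, the corresponding off-diagonal block of $H_a$ is
\[
-\Pi_{l'}\Psi_{l'}^{-1}\widetilde R_a\Psi_l^{-1}\Pi_l .
\]
By \eqref{eq:weights} its norm is at most
$C\norm{\Pi_{l'}\Psi_l^{-1}}\le C\ee^{-\beta T|j|/2}$. The diagonal block is
$\Pi_l\Psi_l^{-1}(R_l-\widetilde R_a)\Psi_l^{-1}\Pi_l$, and
\[
\Psi_l^{-1}(R_l-\widetilde R_a)\Psi_l^{-1}
=(\Psi_lR_l\Psi_l^{-1})^T\,\Psi_l^{-1}(K_l-\widetilde K_a)\Psi_l^{-1}\,
(\Psi_l\widetilde R_a\Psi_l^{-1}).
\]
Since $\Pi_l(K_l-\widetilde K_a)\Pi_l=0$, the middle factor has norm at most
$4\ee^{-\beta T/2}$. Summing over the block diagonals gives
$\norm{H_a}\le C\ee^{-\beta T/2}$ if $\beta T\ge1$. With \eqref{eq:CS} and
\eqref{eq:weights} we conclude that
\[
\norm{G-\widetilde G}\le C(\eta+\ee^{-\beta T/2}).
\]

This is at most $\eps/4$ for $\eta=c\eps$ and a suitable
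$q\le CL/(\beta\tau)\le C\delta^{-1}L^2$. Replacing each $\widetilde R_a$ by
$CL$ terms of its Neumann series adds at most $\eps/4$, again by \eqref{eq:CS}.
The claim now follows from Lemma~\ref{lem:normal}.
\end{proof}

\begin{remark}
If $\kappa\le\ee^{1/\delta}$, then Assumption~\ref{ass:reg} holds automatically
with $R=\ee$. By \eqref{eq:det}, the factor $\delta^{-1}$ therefore cannot be
improved for deterministic algorithms when $R\ge\ee$ and $\eps\le\eps_0$ are
fixed.
\end{remark}

\section{Lower bounds}\label{sec:lower}
Throughout this section $M=I$, and the eigenvalues of $P$ are of the form
$\ee^i$ with integers $i$. We call the corresponding eigenspace \emph{band}~$i$
and denote its projection by $E_i$. An instance is a triple $(P,X,b)$ with
$\norm X\le\rho$.

With $\sigma(z):=(1+\ee^{-z})^{-1/2}$ we have
$K_{\ee^t}=\sigma(Z-t)X\sigma(Z-t)$. Expanding \eqref{eq:G} in powers of $X$
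gives $G=I+G_1+G_2+\dots$ with $\norm{G_k}\le\norm X^k$, and
\begin{equation}\label{eq:G12}
E_jG_1E_{j'}=\phi(j-j')E_jXE_{j'},\qquad
E_jG_2E_j=\sum_i\chi(i-j)E_jXE_iXE_j .
\end{equation}
Here
\[
\phi(d):=\int_\R(g\sigma)(t)\,(g\sigma)(t+d)\,dt,\qquad
\chi(d):=\int_\R(g\sigma)(t)^2\,\sigma(t+d)^2\,dt .
\]
The function $\phi$ is even, decays exponentially and satisfies $\phi(0)=s$. The
function $\chi$ is strictly increasing, so $\chi_0:=\chi(1)-\chi(-1)>0$. The
deterministic bound will come from $G_1$ and the randomized bound from $G_2$.

\subsection{Deterministic algorithms}
We use a resisting oracle in the sense of \cite{NY}.

\begin{theorem}\label{thm:lowdet}
The lower bound in \eqref{eq:det} holds.
\end{theorem}
\begin{proof}
Consider an algorithm with $m$ products. Let $n:=\lfloor\log\kappa\rfloor$, and
let $P$ have the bands $1,\dots,n$, each of dimension $m+2$. Choose a unit
vector $e_j$ in band $j$, and choose $b$ such that $f=n^{-1/2}\sum_je_j$.

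Run the algorithm with $X=0$, for which $Gf=f$. Let $\Pi$ be the orthogonal
projection onto the span of the vectors multiplied by $X$. In each band there is
a unit vector $e_j'$ with $e_j'\perp e_j$ and $\Pi e_j'=0$. For
$\theta:=\min\{\rho/2,s/32\}$ define a second instance by
\[
X:=\theta(H+H^T),\qquad H:=\sum_je_j'e_j^T(I-\Pi).
\]
Then $\norm X\le2\theta\le\rho$ and $X\Pi=0$. Hence the algorithm returns the
same vector for both instances.

The matrix $(\phi(j-j'))_{j,j'}$ has norm at most
$C_s:=\sum_{d\in\mathbb Z}\phi(d)$. The matrix $(e_j^T\Pi e_{j'})_{j,j'}$ is
positive semidefinite with trace at most $m$. With $f':=n^{-1/2}\sum_je_j'$,
formula \eqref{eq:G12} gives for the second instance
\[
\langle f',G_1f\rangle
=\frac\theta n\sum_{j,j'}\phi(j-j')\,e_j^T(I-\Pi)e_{j'}
\ge\theta\Big(s-\frac{C_sm}n\Big).
\]
If $m\le sn/(2C_s)$, it follows that
$|Gf-f|\ge\theta s/2-8\theta^2\ge\theta s/4$. By Lemma~\ref{lem:normal}, the
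algorithm then fails on one of the two instances whenever
$\eps<(1-\rho)\theta s/8$.
\end{proof}

\subsection{A reduction for randomized algorithms}
Given an instance, we call a space $\mathcal U_m$ \emph{reachable with $m$
products} if
\[
\mathcal U_0=\spn\{E_ib\}_i,\qquad
\mathcal U_r=\mathcal U_{r-1}+\spn\{E_iXv_r\}_i
\quad\text{with some }v_r\in\mathcal U_{r-1},\quad1\le r\le m .
\]
These spaces are invariant under all functions of $P$. Random rotations are used
to reduce randomized algorithms to Krylov methods in \cite{Chewi,DEM}, see also
\cite{Shamir}. The next lemma adapts this idea to a known preconditioner without
increasing the number of products.

\begin{lemma}\label{lem:reach}
Fix finitely many measures $\nu$. Suppose that a randomized algorithm with $m$
products approximates all vectors $S_\nu b$ with relative error at most $\eps$,
with probability at least $2/3$, whenever Assumption~\ref{ass:equiv} holds. Then
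every instance satisfying this assumption has a space, reachable with $m$
products, that contains approximations of all $S_\nu b$ with relative error at
most $2\eps$.
\end{lemma}
\begin{proof}
Let $(P,X,b)$ be an instance on $\R^N$. On $\R^N\otimes\R^{N'}$, with $N'$
large, we run the algorithm on the instance
\[
P':=P\otimes I,\qquad X':=U^T(X\otimes I)U,\qquad b':=U^T(b\otimes e_1).
\]
Here $U$ is Haar distributed in the group of orthogonal matrices that commute
with $P'$. Let $q_1,\dots,q_m$ be the vectors multiplied by $X'$, and let
$q_{m+1},\dots,q_{m'}$ be the outputs.

We reveal $U$ only as far as it is needed. First we evaluate $b'$. Then, for
$r=1,\dots,m'$, we evaluate $Uq_r$, followed by $U^T(X\otimes I)Uq_r$ if
$r\le m$. Before step $r$, the matrix $U$ is known on the smallest
$P'$-invariant space $\mathcal K_{r-1}$ that contains $b'$, the earlier vectors
$q_t$ and the earlier products $X'q_t$. Conditionally on the past, $q_r$ is
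fixed, and in each band $U$ is a uniformly distributed isometry from
$\mathcal K_{r-1}^\perp$ to $(U\mathcal K_{r-1})^\perp$.

We may therefore generate $Uq_r$ from a new standard Gaussian vector $g_r$. In
band $i$, the component of $q_r$ orthogonal to $\mathcal K_{r-1}$ is sent in the
direction of the projection of $(E_i\otimes I)g_r$ onto
$(U\mathcal K_{r-1})^\perp$. The vectors $g_r$ are independent, and
\begin{equation}\label{eq:lazy}
Uq_r\in U\mathcal K_{r-1}+\spn\{(E_i\otimes I)g_r\}_i .
\end{equation}

View the $g_r$ as $N\times N'$ matrices. Their rows span a uniformly distributed
subspace of $\R^{N'}$ of dimension $m'N$. For large $N'$, its distance from
$e_1$ is at least $1/2$ with probability at least $1/2$. Fix an outcome for
which this holds and the algorithm succeeds. There is a vector $\psi$ orthogonal
to all these rows with $\psi^Te_1=1$ and $|\psi|\le2$. The map
$F:=(I\otimes\psi^T)U$ satisfies
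\[
FP'=PF,\qquad FX'=XF,\qquad Fb'=b .
\]
By \eqref{eq:lazy}, $Fq_r\in F\mathcal K_{r-1}$. Thus the spaces
$\mathcal U_r:=F\mathcal K_r$ are generated by $v_r:=Fq_r$ for $r\le m$, and
$\mathcal U_m$ contains the images of all outputs. Finally, $F$ maps exact
solutions to exact solutions of the same energy norm, and it has norm at most
$2$ with respect to each energy norm.
\end{proof}

As a first consequence, the gain in Theorem~\ref{thm:sum} is not available for
the individual systems.

\begin{theorem}[individual shifted systems]\label{thm:individual}
Let $n=\lfloor\log\kappa\rfloor\ge1$, and let $\eps$ be sufficiently small,
depending on $\rho$. Suppose that a randomized algorithm approximates all vectors
$(A+\ee^lI)^{-1}b$, $1\le l\le n$, with relative error at most $\eps$ and
probability at least $2/3$, whenever Assumption~\ref{ass:equiv} holds with
$M=I$. Then it needs at least $cn$ products.
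\end{theorem}
\begin{proof}
Take an orthonormal basis $e_1,\dots,e_n,e_1',\dots,e_n'$ with $e_j$ in band $j$
and all $e_j'$ in band $n+1$. Let $Xe_j=\rho e_j'$, $Xe_j'=\rho e_j$ and
$b=\sum_j\ee^{j/4}e_j$. After multiplication by $\ee^{l/4}$, the vector $f$ of
Lemma~\ref{lem:normal} for the $l$-th system is
\[
f_l=\sum_j\big(2\cosh\tfrac{j-l}2\big)^{-1/2}e_j,\qquad|f_l|\le C .
\]
The $e_j'$-component of $(I-K_{\ee^l})^{-1}f_l$ is
\[
H_{jl}=\frac{t_{jl}}{1-t_{jl}^2}\big(2\cosh\tfrac{j-l}2\big)^{-1/2},\qquad
t_{jl}:=\rho\,\sigma(j-l)\,\sigma(n+1-l).
\]
Hence $H_{ll}\ge\rho/3$ and $\norm H\le C$. The part of a reachable space in
band $n+1$ has dimension at most $m$. By Lemmas~\ref{lem:normal}
and~\ref{lem:reach}, each column of $H$ lies within $C\eps$ of one such part.
Therefore $\rho n/3\le\tr H\le m\norm H+Cn\eps$.
\end{proof}

\subsection{Randomized algorithms}
By \eqref{eq:G12}, the matrix $G_2$ detects whether a vector is coupled to
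higher or to lower bands. With harmonic coupling weights, the difference between
these two cases is a discrete Hilbert transform. Such weights also underlie
discrepancy bounds for the greater-than function \cite{SY}. To prevent an
algorithm from amplifying this small difference, we add a creation operator and
its adjoint, as in the Fock space model of a semicircular element \cite{VDN}.

\begin{theorem}\label{thm:lowran}
The lower bound in \eqref{eq:ran} holds.
\end{theorem}
\begin{proof}
Let $m:=m_{\rm ran}(\eps,\kappa)$. In this proof $C$ depends only on $s$. A
parameter $0<\theta\le\min\{\rho/3,1/6\}$ will be fixed in Step~5, and we assume
that $\tilde\eps:=2\eps/(1-\rho)\le\theta^3$. Set
\[
n:=\lfloor\tfrac13\log\kappa\rfloor,\qquad\gamma:=(5n)^{-1/2},\qquad
\ell:=\sum_{d=1}^n\frac1d .
\]
The index $j$ always runs from $n+1$ to $2n$.

\medskip\noindent\emph{Step 1: the instance.}
Let $\mathcal H_0$ have an orthonormal basis whose elements we call vertices.
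For each $i=1,\dots,3n$ there is an isolated vertex $o_i$ in band $i$. For each
$j$ and each sign there is a root $a_j^\pm$ in band $j$. It has $n$ leaves of
its own, which lie in the bands $j\pm1,\dots,j\pm n$.

The only nonzero entries of the symmetric matrix $X_0$ join $a_j^\pm$ to its
leaf in band $j\pm d$ and have the value $\theta(\ell d)^{-1/2}$. Thus
$\norm{X_0}=\theta$. Let $\varphi\in\mathcal H_0$ be the unit vector with entry
$\gamma$ at all isolated vertices and roots, and with entry $0$ at the leaves.

We work on $\mathcal H:=\bigoplus_{k=1}^{m+2}\mathcal H_0^{\otimes k}$ and call
the $k$-th summand level $k$. The band projections, and hence $P$, act on the
first tensor factor, and so does $X_0$. Let $Jv:=\varphi\otimes v$ on all levels
except the last, where $J:=0$. Define
\[
X:=X_0+\theta(J+J^T),\qquad f:=\theta\varphi\ \text{ on level }1,\qquad
b:=P^{s/2}f .
\]
Then $\norm X\le3\theta$, and Assumption~\ref{ass:equiv} holds. By
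Lemmas~\ref{lem:normal} and~\ref{lem:reach}, a reachable space $\mathcal U_m$
contains a vector $y$ with $|y-Gf|\le\tilde\eps\theta$. With
$y^*:=(I+G_1+G_2)f$ it follows that
\begin{equation}\label{eq:ystar}
|y-y^*|\le C\theta^4,\qquad|y|\le C\theta .
\end{equation}

\medskip\noindent\emph{Step 2: two properties of the solution.}
The vector $Xa_j^\pm$ is supported on leaves and on level $2$, so
$\langle a_j^\pm,G_1f\rangle=0$. The part of $XE_iXa_j^\pm$ on level $1$ is
$X_0E_iX_0a_j^\pm+\theta^2|E_i\varphi|^2a_j^\pm$. Both terms are multiples of
$a_j^\pm$, and the second coefficient does not depend on the sign. Hence
\eqref{eq:G12} gives
\begin{equation}\label{eq:gap}
\langle a_j^+-a_j^-,y^*\rangle
=\theta^3\gamma\sum_{d=1}^n\frac{\chi(d)-\chi(-d)}{\ell d}
\ge\chi_0\theta^3\gamma .
\end{equation}

Let $O_j$ be the projection onto the tensors of level at least $2$ whose first
factor is $o_j$. We claim that
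\begin{equation}\label{eq:small}
|O_jGf|\le C\theta\gamma^2 .
\end{equation}
Each band contains at most three nonzero entries of $\varphi$, so
$f_t:=g(Z-t)f$ satisfies $|f_t|\le C\theta\gamma$ for all $t$. Expand
$K_{\ee^t}^kf_t$ into $3^k$ terms according to the three summands of $X$. By
induction on $k$, each term has the form
$\theta^k\,u_p\otimes\dots\otimes u_1$ for some $p\ge1$, where $|u_1|\le|f_t|$
and every other factor has norm at most $1$ and an $o_j$-entry of modulus at
most $\gamma$. Indeed, $\sigma(Z-t)$ and $X_0/\theta$ preserve these bounds, $J$
adds the factor $\varphi$, and $J^T$ replaces the first factor by a scalar of
modulus at most $1$ or gives zero. It follows that
$|O_j(I-K_{\ee^t})^{-1}f_t|\le2\gamma|f_t|$. Multiplying by $g(j-t)$ and
integrating proves \eqref{eq:small}.

\medskip\noindent\emph{Step 3: coordinates for the reachable space.}
Applying Gram--Schmidt to $v_1,\dots,v_m$ and omitting dependent vectors does
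not change $\mathcal U_m$. After decreasing $m$ if necessary, we may thus assume
that these vectors are orthonormal. Let $v_0:=1$ be the empty tensor, and set
\[
w_0:=f=\theta\varphi\otimes v_0,\qquad
w_r:=X_0v_r+\theta\varphi\otimes v_r\quad(1\le r\le m).
\]
We claim that
\[
\mathcal U_r=\spn\{E_iw_t:t\le r\}_i\subset
\mathcal H_0\otimes\spn\{v_0,\dots,v_r\}.
\]
This is clear for $r=0$. If it holds up to $r-1$, then $v_r$ is supported on the
levels up to $r$, and
$Xv_r-w_r=\theta J^Tv_r\in\spn\{v_1,\dots,v_{r-1}\}\subset\mathcal U_{r-1}$.
This proves the claim for $r$.

Consequently there are strictly lower triangular matrices $T_i$ and row vectors
$\lambda_i$, indexed by $0,\dots,m$, such that
\[
v_r=\sum_{i,t}(T_i)_{rt}E_iw_t\quad(r\ge1),\qquad
y=\sum_{i,t}(\lambda_i)_tE_iw_t .
\]
The tensors $a\otimes v_t$, with $a$ a vertex, are orthonormal. For each vertex
$a$ define square matrices $V_a$, $W_a$ and a row vector $y_a$ by
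\[
(V_a)_{rt}:=\langle v_r,a\otimes v_t\rangle,\qquad
(W_a)_{rt}:=\langle w_r,a\otimes v_t\rangle,\qquad
(y_a)_t:=\langle y,a\otimes v_t\rangle ,
\]
where row $0$ of $V_a$ is zero. Then $\sum_a\norm{V_a}_F^2=m$. If $a$ lies in
band $i$, then
\begin{equation}\label{eq:local}
V_a=T_iW_a,\qquad y_a=\lambda_iW_a,\qquad
W_a=\theta\varphi_aI+\sum_{a'}(X_0)_{aa'}V_{a'} .
\end{equation}

\medskip\noindent\emph{Step 4: isolated vertices and roots.}
At an isolated vertex, \eqref{eq:local} gives $V_{o_i}=\theta\gamma T_i$ and
$y_{o_i}=\theta\gamma\lambda_i$. Let $\lambda_j'$ be $\lambda_j$ without its
entry of index $0$. Using \eqref{eq:small}, we obtain
\begin{equation}\label{eq:iso}
\sum_i\norm{T_i}_F^2\le\frac m{\theta^2\gamma^2},\qquad
\theta\gamma|\lambda_j'|=|O_jy|\le|O_j(y-Gf)|+C\theta\gamma^2 .
\end{equation}

We abbreviate the quantities at the root $a_j^\pm$ by $V_j^\pm$, $W_j^\pm$ and
$y_j^\pm$. Eliminating the leaves from \eqref{eq:local} yields
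\[
W_j^\pm=\theta\gamma\,(I-\theta^2\Theta_j^\pm T_j)^{-1},\qquad
\Theta_j^\pm:=\sum_{d=1}^n\frac{T_{j\pm d}}{\ell d}.
\]
The inverse exists because the $T_i$ are strictly lower triangular. With
$\Delta_j:=\Theta_j^+-\Theta_j^-$, the resolvent identity gives
\begin{equation}\label{eq:key}
y_j^+-y_j^-=\lambda_j(W_j^+-W_j^-)
=\frac\theta\gamma\,y_j^+\Delta_jV_j^- .
\end{equation}
Plancherel's theorem and the classical bound
$|\sum_{d=1}^n\sin(dt)/d|\le2$ show that
\begin{equation}\label{eq:hilbert}
\sum_j\norm{\Delta_j}_F^2\le\frac{16}{\ell^2}\sum_i\norm{T_i}_F^2 .
\end{equation}

\medskip\noindent\emph{Step 5: conclusion.}
From \eqref{eq:ystar}, \eqref{eq:local}, \eqref{eq:iso} and \eqref{eq:hilbert}
we collect six estimates:
\begin{align*}
\sum_j\langle a_j^+-a_j^-,y-y^*\rangle^2&\le C\theta^8,&
\sum_j|y_j^+|^2&\le C\theta^2,\\
\sum_j\norm{V_j^-}_F^2&\le m,&
\sum_j\norm{\Delta_j}_F^2&\le\frac{16m}{(\theta\gamma\ell)^2},\\
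\sum_j\norm{W_j^+-W_j^-}_F^2&\le2\theta^2m,&
\sum_j|\lambda_j'|^2&\le\frac{C(\tilde\eps+\gamma)^2}{\gamma^2}.
\end{align*}
There is an index $j$ for which each of the six summands is at most
$6/n=30\gamma^2$ times the corresponding right-hand side. For this $j$, the
entry of index $0$ in $y_j^+-y_j^-$ is at least
$\chi_0\theta^3\gamma-C\theta^4\gamma$ by \eqref{eq:gap}. We now fix $\theta$,
depending only on $s$ and $\rho$, so small that
\[
|y_j^+-y_j^-|\ge\tfrac12\chi_0\theta^3\gamma .
\]

On the other hand, the last expression in \eqref{eq:key} has norm at most
\[
C\,\frac\theta\gamma\cdot\theta\gamma\cdot\frac{\sqrt m}{\theta\ell}
\cdot\gamma\sqrt m=C\theta\gamma\,\frac m\ell .
\]
Hence $m\ge c\ell\ge c\log\log\kappa$. Finally, row $0$ of $W_j^+-W_j^-$
vanishes, so the middle expression in \eqref{eq:key} has norm at most
\[
|\lambda_j'|\,\norm{W_j^+-W_j^-}_F\le C(\tilde\eps+\gamma)\,\theta\gamma\sqrt m .
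\]
Hence $m\ge c(\tilde\eps+\gamma)^{-2}\ge c\min\{\eps^{-2},\log\kappa\}$.
\end{proof}

\section{Implementation for finite elements}\label{sec:fem}
So far we have counted only products with $A$ and $M$. In a multilevel basis the
other operations are no more expensive.

Let $\Omega$ be a Lipschitz polygon or polyhedron. We use continuous piecewise
linear elements with zero boundary values, on meshes obtained from a fixed
conforming triangulation by uniform dyadic refinement. By \cite{DS}, these
spaces have a wavelet basis $(\psi_i)$ with levels $j(i)$ and the following two
properties. First, with $P:=\operatorname{diag}(4^{j(i)})$,
\begin{equation}\label{eq:riesz}
\Big\lVert\sum_iv_i\psi_i\Big\rVert_{H^r(\Omega)}\simeq|P^{r/2}v|,\qquad
r\in\{0,\pm\tfrac14,\tfrac34,1,\tfrac54\},
\end{equation}
uniformly in the mesh size. Second, the transformation from wavelet to nodal
coefficients and its transpose can be applied in $O(N)$ operations. We assume
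that the nodal matrices and the load vector are assembled. A random draw or the
evaluation of an elementary function counts as one operation.

\begin{corollary}
In this setting the following holds for every load vector $b$.
\begin{enumerate}
\item[(i)] For the Laplacian, a deterministic algorithm achieves \eqref{eq:goal}
in $O(N\log^3(1/\eps))$ operations.
\item[(ii)] Let the operator be $-\operatorname{div}(\mathbf a\nabla\,\cdot\,)$
with a bounded, measurable, symmetric and uniformly positive definite
coefficient $\mathbf a$ whose ellipticity bounds are known. For each fixed
$\eps$, a randomized algorithm achieves \eqref{eq:goal} with probability at
least $2/3$ in $N(\log\log N)^{O(1)}$ operations as $N\to\infty$.
\end{enumerate}
The constants depend on $s$, the initial mesh and the ellipticity bounds, and
in~(ii) also on $\eps$.
\end{corollary}
\begin{proof}
Write $A$ and $M$ in the wavelet basis. Multiplying them by positive constants
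changes $u$ only by a known factor. By \eqref{eq:riesz} with $r=0,1$, we may
therefore assume that Assumption~\ref{ass:equiv} holds with a mesh-independent
$\rho<1$ and with $\log\kappa=O(\log N)$.

Each product costs $O(N)$ operations. The entries of the diagonal factors in
Section~\ref{sec:upper} depend only on the level, so computing and applying them
also costs $O(N)$ operations per product. Thus (ii) follows from
Corollary~\ref{cor:upper}.

For finite element functions $v$ and $w$ we have
\[
|(\nabla v,\nabla w)|\le C\norm v_{H^{5/4}(\Omega)}\norm w_{H^{3/4}(\Omega)},
\qquad
|(v,w)|\le C\norm v_{H^{1/4}(\Omega)}\norm w_{H^{-1/4}(\Omega)} .
\]
The first bound follows by extending $v$ and $w$ by zero and taking Fourier
transforms, and the second by duality. For the Laplacian, \eqref{eq:riesz} then
shows that $P^{-3/8}AP^{-5/8}$ and $P^{1/8}MP^{-1/8}$ are uniformly bounded.
This is Assumption~\ref{ass:reg} with $\delta=1/8$, and (i) follows from
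Theorem~\ref{thm:reg}.
\end{proof}

\end{document}
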